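# A Nearest-Point Proof of Nagahisa's Necessary Conditions for Control Problems with State Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For control problems with inequality constraints on the state and on its end values, Nagahisa showed that a regular optimal solution satisfies the minimum principle with square integrable multipliers and an absolutely continuous adjoint function. We give a short self-contained proof for $C^1$ constraints and dynamics that are differentiable in the state, suitably bounded and continuous in the control. The multiplier is the element of least norm in a closed convex subset of a Hilbert space, and regularity serves only to show that this element is not zero. The same proof covers the strongly regular case and time-optimal problems with positive optimal time.

**Key Words.** Optimal control, State constraint, Regularity, Square integrable multiplier, Nearest point

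## 1. Introduction

Necessary conditions under state constraints go back to Gamkrelidze [1]. In their general form [2,3] the multiplier of the state constraint is a measure, and the adjoint function may jump. Nagahisa [4] found a regularity condition under which the multiplier is a square integrable function, apart from masses at the two ends, and the adjoint function is absolutely continuous. Our purpose is to simplify the proof of that theorem.

The argument in [4] uses two norms on each function space, proves an open-mapping property, separates convex sets twice, and then extends and represents the resulting functional. It imports the approximation of variations by trajectories from Gamkrelidze's theory of quasiconvex families [5]. One could instead start from the measure form of the principle and use regularity to bound the measure in $L^2$. That route is short only if the measure form is taken for granted. Its proofs use, for instance, Ekeland's principle with renorming, weak* limits and Stieltjes equations [6], or a family of time changes [7]. The simple proofs in [8,9] do not treat state constraints.

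The proof below has three steps.

1. By optimality, no variation satisfies all the linearized inequalities strictly.
2. By regularity, a violation of the linearized state constraint that is small in $L^2$ can be repaired with a small change at the ends. Hence a certain convex set in a Hilbert space stays away from the origin.
3. The point of its closure nearest the origin is the multiplier.

No functional on a space of continuous functions is ever formed, and no form of the maximum principle or of the relaxation theorem is assumed. Beyond basic integration and ordinary differential equations, we use only Weierstrass approximation and nearest points in Hilbert space.

The theorem and the regularity condition are Nagahisa's. The switching construction behind step 1 is classical [5,6,10], and we prove it in full. The nearest-point lemma is part of Moreau's decomposition [11]. Projections are used to prove finite-dimensional multiplier rules in [12], and correcting a constraint violation at proportional cost is the idea behind the constraint qualifications of [13,14]. For related work on multipliers in Hilbert spaces and on $L^p$ penalties for state constraints, see [15,16]. Our contribution is the combination of steps 2 and 3, which replaces the two-norm theory of [4].

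Section 2 contains two elementary lemmas, and Section 3 states the problems and assumptions. Section 4 carries out steps 1 and 2, and Section 5 proves the necessary conditions. Section 6 gives an example and discusses the assumptions.

## 2. Preliminary Results

**Lemma 1.** Let $W$ be a convex cone containing $0$ in a real Hilbert space. Suppose that $\|e+w\|\ge\delta>0$ for all $w\in W$. Then the element $\mu$ of least norm in $e+\overline W$ satisfies

$$\langle\mu,w\rangle\ge0\quad(w\in W),\qquad \langle\mu,e\rangle=\|\mu\|^2\ge\delta^2. \tag{1}$$

**Proof.** The least-norm element satisfies $\langle\mu,z-\mu\rangle\ge0$ for all $z\in e+\overline W$. Take $z=\mu+w$, $z=e$ and $z=2\mu-e$. □

The next lemma is Fejér's form of the Riemann–Lebesgue lemma.

**Lemma 2.** Let $\chi:\mathbb R\to[0,1]$ be measurable, with period $1$ and mean $\theta$. If $b$ is integrable on $[0,T]$, then

$$\max_{0\le t\le T}\left|\int_0^t(\chi(N\sigma)-\theta)\,b(\sigma)\,d\sigma\right|\to0\qquad(N\to\infty).$$

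**Proof.** The integral of $\chi(N\sigma)-\theta$ over any interval has modulus at most $1/N$. This settles the case of a step function $b$. Step functions are dense in $L^1$, and changing $b$ changes the maximum by at most the $L^1$ norm of the change. □

## 3. Formulation of the Problems

Let $D\subset\mathbb R^n$ be open, let $U\subset\mathbb R^m$ be any non-empty set, and let $J$ be a bounded open interval containing $0$. Let $\Omega$ be the set of essentially bounded Borel functions $J\to U$. A triple $(x,u,T)$ is *admissible* if $u\in\Omega$, $[0,T]\subset J$, and $x:[0,T]\to D$ is an absolutely continuous solution of

$$\dot x(t)=f(x(t),u(t),t)\quad\text{a.e.} \tag{2}$$

It is *feasible* if, in addition,

$$\begin{aligned}
h_j(x(t))&\le0 &&(0\le t\le T,\ 1\le j\le s),\\
g_i(x(0))&\le0 &&(1\le i\le q),\\
g_i(x(T))&\le0 &&(q<i\le q+r).
\end{aligned}\tag{3}$$

Problem **(OCP)** is to minimize $g_0(x(T))$ over feasible triples. Problem **(TOCP)** is to minimize $T$. We assume the following throughout.

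- **(A1)** The functions $g_i$ and $h=(h_1,\dots,h_s)$ are $C^1$ on $D$.
- **(A2)** For each $u\in\Omega$, the function $f(\xi,u(t),t)$ is measurable in $t$ and differentiable in $\xi$. Both it and $f_\xi(\xi,u(t),t)$ are bounded on $B\times J$ for each compact $B\subset D$.
- **(A3)** The function $f(\xi,v,t)$ is continuous in $v\in U$.

Condition (A1) and the bounds in (A2) are those of [4], where measurability and continuity of $f$ are left unstated. We use (A3) only to pass from the integral to the pointwise minimum condition. Section 6 gives an alternative to (A3), and shows that the theorem is false without some assumption of this kind.

## 4. Variations and Regularity

Fix a feasible triple $(\hat x,\hat u,\hat T)$ and put $I=[0,\hat T]$. Write

$$f_0(\xi,t)=f(\xi,\hat u(t),t),\qquad d_u(\xi,t)=f(\xi,u(t),t)-f_0(\xi,t),\qquad A(t)=f_\xi(\hat x(t),\hat u(t),t).$$

Let $K$ be the convex cone of all solutions on $I$, with arbitrary initial value, of equations

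$$\dot y=A(t)y+\sum_{l=1}^k a_l\,d_{u_l}(\hat x(t),t),\qquad k\ge1,\quad a_l\ge0,\quad u_l\in\Omega. \tag{4}$$

By variation of constants, $K$ is the cone generated by the set $Q(\hat x,\hat u,\hat T)$ of [4].

**Lemma 3.** For $y\in K$ and small $\varepsilon>0$ there are admissible triples $(x_\varepsilon,u_\varepsilon,\hat T)$ with $x_\varepsilon=\hat x+\varepsilon y+o(\varepsilon)$ uniformly on $I$.

**Proof.** Let $y$ satisfy (4), and put $d_l=d_{u_l}$ and $z=\hat x+\varepsilon y$. By (A2) there are $R,M>0$ such that every ball $|\xi-\hat x(t)|\le R$ lies in $D$, and on it $f_0(\cdot,t)$ and all $f(\cdot,u_l(t),t)$ are bounded by $M$ and $M$-Lipschitz. For small $\varepsilon$,

$$\dot z=f_0(z,t)+\varepsilon\sum_l a_ld_l(z,t)+r_\varepsilon,\qquad \int_I|r_\varepsilon|\,dt=o(\varepsilon). \tag{5}$$

Indeed,

$$\frac{r_\varepsilon}{\varepsilon}=Ay-\frac{f_0(z,t)-f_0(\hat x,t)}{\varepsilon}+\sum_l a_l\big(d_l(\hat x,t)-d_l(z,t)\big)$$

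is uniformly bounded and tends to $0$ pointwise.

Take disjoint intervals in $[0,1)$ of lengths $\varepsilon a_1,\dots,\varepsilon a_k$, and extend their indicator functions $\chi_l$ with period $1$. Define $u_\varepsilon\in\Omega$ to be $u_l(t)$ where $\chi_l(Nt)=1$, and $\hat u(t)$ elsewhere. Then

$$f(\xi,u_\varepsilon(t),t)=f_0(\xi,t)+\sum_l\chi_l(Nt)\,d_l(\xi,t).$$

For fixed $\varepsilon$, apply Lemma 2 to the functions $d_l(z(t),t)$, which do not depend on $N$. By (5), we can choose $N$ so that

$$\left|z(t)-z(0)-\int_0^tf(z,u_\varepsilon,\sigma)\,d\sigma\right|\le\omega:=\varepsilon^2+\int_I|r_\varepsilon|\,dt\qquad(t\in I).$$

Let $x_\varepsilon$ solve (2) with control $u_\varepsilon$ and initial value $z(0)$. As long as $|x_\varepsilon-\hat x|\le R$, we have

$$|x_\varepsilon(t)-z(t)|\le\omega+M\int_0^t|x_\varepsilon-z|\,d\sigma,$$

so Gronwall's inequality gives $|x_\varepsilon-z|\le\omega e^{M\hat T}=o(\varepsilon)$. For small $\varepsilon$ this keeps $|x_\varepsilon-\hat x|$ below $R/2$. Hence $x_\varepsilon$ exists, and the estimate holds, on all of $I$. □

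We now collect the cost and the constraints of (OCP) in one map. Subtract a constant from $g_0$ so that $g_0(\hat x(\hat T))=0$. Put $t_i=0$ for $1\le i\le q$, and $t_i=\hat T$ for $i=0$ and $i>q$. Let $G_i=g_i'(\hat x(t_i))$, a row vector, and $H(t)=h'(\hat x(t))$. Define

$$c(x)=\Big(\big(g_i(x(t_i))\big)_{i=0}^{q+r},\ h\circ x\Big),\qquad Ly=\Big(\big(G_iy(t_i)\big)_{i=0}^{q+r},\ Hy\Big).$$

Inequalities between such pairs are meant in every component and at every $t\in I$. Write $\hat c=c(\hat x)=(\hat g,\hat h)$, so that $\hat c\le0$.

**Lemma 4.** If $(\hat x,\hat u,\hat T)$ is optimal for (OCP), there are no $y\in K$ and $\gamma\ge0$ with $Ly+\gamma\hat c<0$.

**Proof.** Otherwise $Ly+\gamma\hat c$ is bounded above by a negative constant, since $I$ is compact. Lemma 3 and (A1) then give, uniformly on $I$ and for small $\varepsilon$,

$$c(x_\varepsilon)=(1-\varepsilon\gamma)\hat c+\varepsilon(Ly+\gamma\hat c)+o(\varepsilon)<0. \tag{6}$$

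Thus $(x_\varepsilon,u_\varepsilon,\hat T)$ is feasible and has smaller cost, a contradiction. □

Fix $\kappa\in\{0,1\}$. Let $\nu$ be Lebesgue measure on $I$ plus a point mass $\kappa$ at each of $0$ and $\hat T$, so that the norm of $L^2(\nu)$ is given by

$$\|z\|^2=\kappa|z(0)|^2+\kappa|z(\hat T)|^2+\int_I|z|^2dt.$$

**Definition 1.** The triple $(\hat x,\hat u,\hat T)$ is *$\kappa$-regular* if there is $\beta>0$ such that, for every $\mathbb R^s$-valued polynomial $p$, some $y\in K$ and $\gamma\ge0$ satisfy

$$Hy+\gamma\hat h\le p\ \text{ on }I,\qquad \max\{|y(0)|,|y(\hat T)|\}\le\beta\|p\|. \tag{7}$$

The *regular* and *strongly regular* solutions of [4] are defined by (7) with $\kappa=1$ and $\kappa=0$ respectively, with $\gamma>0$, and with the maximum replaced by the larger quantity $\big(|y(0)|^2+|y(\hat T)|^2+\int_I|y|^2dt\big)^{1/2}$. They are therefore $1$-regular and $0$-regular respectively.

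In the Hilbert space $\mathcal H=\mathbb R^{1+q+r}\times L^2(\nu;\mathbb R^s)$, put $e=((1,\dots,1),0)$ and

$$W=\{w\in\mathcal H:\ w\ge Ly+\gamma\hat c\ \text{ for some }y\in K,\ \gamma\ge0\}.$$

Here the inequality in the second factor is meant $\nu$-almost everywhere. The set $W$ is a convex cone.

**Lemma 5.** Suppose that $(\hat x,\hat u,\hat T)$ is $\kappa$-regular and optimal for (OCP). Put $C=\max_i|G_i|$ and $\delta=1/(1+C\beta)$. Then $\|e+w\|\ge\delta$ for all $w\in W$.

**Proof.** Suppose that $w\ge Ly+\gamma\hat c$ and $\|e+w\|<\delta$. Then

$$G_iy(t_i)+\gamma\hat g_i<\delta-1\quad\text{for all }i,$$

and the componentwise positive part $\zeta=(Hy+\gamma\hat h)^+$ is continuous with $\|\zeta\|<\delta$. By Weierstrass's theorem there is a polynomial $p<-\zeta$ on $I$, so close to $-\zeta$ that $\|p\|<\delta$. Let $y_1,\gamma_1$ satisfy (7) for this $p$. Since $\hat g\le0$,

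$$G_iy_1(t_i)+\gamma_1\hat g_i\le C\beta\delta=1-\delta,\qquad Hy_1+\gamma_1\hat h<-\zeta.$$

Adding gives $L(y+y_1)+(\gamma+\gamma_1)\hat c<0$, contrary to Lemma 4. □

## 5. The Necessary Conditions

The following statement contains Theorem 1 of [4] (for $\kappa=1$) and its Corollary 1.1 (for $\kappa=0$). We regard $\lambda$ and $\psi$ as row vectors.

**Theorem 1.** Assume (A1)–(A3), and let $(\hat x,\hat u,\hat T)$ be a $\kappa$-regular optimal solution of (OCP). Then there are numbers $\eta_0,\dots,\eta_{q+r}\ge0$, not all zero, a square integrable function $\lambda:I\to\mathbb R^s$, and an absolutely continuous function $\psi:I\to\mathbb R^n$ with the following properties.

**(N1)** $\eta_i\,g_i(\hat x(t_i))=0$ for $1\le i\le q+r$.

**(N2)** For each $j$, $\lambda_j(t)\ge0$ and $\lambda_j(t)h_j(\hat x(t))=0$ for almost all $t$. If $\kappa=1$, these also hold at $t=0$ and $t=\hat T$.

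**(N3)** $\dot\psi=-\psi A-\lambda H$ almost everywhere, and

$$\psi(0)=-\sum_{i=1}^q\eta_iG_i-\kappa\lambda(0)H(0),\qquad 
\psi(\hat T)=\eta_0G_0+\sum_{i=q+1}^{q+r}\eta_iG_i+\kappa\lambda(\hat T)H(\hat T).$$

**(N4)** For almost all $t\in I$,

$$\psi(t)f(\hat x(t),\hat u(t),t)=\min_{v\in U}\psi(t)f(\hat x(t),v,t).$$

**Proof.** Let $\mu=(\eta,\lambda)$ be the element of least norm in $e+\overline W$. By Lemmas 5 and 1,

$$\sum_i\eta_i=\langle\mu,e\rangle>0,\qquad \langle\mu,w\rangle\ge0\quad(w\in W).$$

The cone $W$ contains every non-negative element of $\mathcal H$, so $\mu\ge0$. It also contains $\hat c\le0$, so $\langle\mu,\hat c\rangle=0$. This proves (N1) and (N2).

Define $\psi$ by the linear differential equation and the terminal value in (N3). Let $\psi^0$ denote the initial value that (N3) requires. For $u\in\Omega$, let $y$ be any solution of $\dot y=Ay+d_u(\hat x,t)$. Then $Ly\in W$ and

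$$\frac{d}{dt}(\psi y)=\psi\,d_u(\hat x,t)-\lambda Hy.$$

Consequently,

$$\begin{aligned}
0\le\langle\mu,Ly\rangle&=\psi(\hat T)y(\hat T)-\psi^0y(0)+\int_I\lambda Hy\,dt\\
&=\big(\psi(0)-\psi^0\big)y(0)+\int_I\psi\,d_u(\hat x,t)\,dt.
\end{aligned}\tag{8}$$

Since $y(0)$ is arbitrary, $\psi(0)=\psi^0$. This proves (N3) and leaves

$$\int_I\psi(t)\big[f(\hat x(t),u(t),t)-f(\hat x(t),\hat u(t),t)\big]dt\ge0\qquad(u\in\Omega). \tag{9}$$

Fix $v\in U$, and take $u=v$ on an arbitrary Borel set and $u=\hat u$ elsewhere. Then (9) gives $\psi f(\hat x,v,t)\ge\psi f(\hat x,\hat u,t)$ almost everywhere. One null set serves for all $v$ in a countable dense subset of $U$, and (A3) extends the inequality to all $v\in U$. This is (N4). □

The same argument gives Theorem 2 and Corollary 2.1 of [4].

**Theorem 2.** Assume (A1)–(A3), and let $(\hat x,\hat u,\hat T)$ be a $\kappa$-regular optimal solution of (TOCP) with $\hat T>0$. Then the conclusion of Theorem 1 holds with the index $i=0$ omitted.

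**Proof.** Omit that index from $c$, $L$, $e$ and $\mathcal H$. Optimality was used only in Lemma 4. There, (6) now says that $x_\varepsilon$ satisfies (3) strictly, so it remains feasible when stopped slightly before $\hat T$. This contradicts time optimality. The rest of the proof is unchanged. □

The restriction $\hat T>0$ is tacit in [4], and it is needed: if $\hat T=0$ and all constraints are inactive, (N1) forces $\eta=0$.

**Remark.** Multipliers as in Theorem 1 or 2 exist if and only if $\inf_{w\in W}\|e+w\|>0$. Sufficiency was just proved. Conversely, given such multipliers, (N1), (N2), (N4) and the identity in (8) show that $\langle\mu,w\rangle\ge0$ on $W$. Hence $\|\mu\|\,\|e+w\|\ge\sum_i\eta_i>0$ for all $w\in W$.

## 6. An Example and Concluding Remarks

The nearest point can be computed in the example of [4]. The problem is to minimize $T$ subject to

$$\dot x_1=x_2,\quad \dot x_2=u,\quad |u|\le1,\quad h(x)=(x_2-1,\,-x_2-1)\le0,$$

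$$4-x_1(0)\le0,\quad -x_2(0)\le0,\quad x_1(T)\le0,\quad -x_2(T)\le0.$$

The optimal solution has $\hat T=5$ and $\hat x(0)=(4,0)$, with $\hat u=-1,0,1$ on $[0,1)$, $[1,4)$, $[4,5]$ respectively. Take $\kappa=0$. By (N2), $\lambda_1=0$ and $\lambda_2$ vanishes outside $[1,4]$. By (N4), $\psi_2=0$ on $[1,4]$. Condition (N3) then leaves exactly the multipliers

$$\eta=\theta(1,1,1,1),\qquad \lambda=\theta\,(0,\mathbf 1_{[1,4]}),\qquad\theta>0,$$

with $\psi_1=\theta$ and $\psi_2=\theta(1-t),\ 0,\ \theta(4-t)$ on the three intervals. By the Remark, the nearest point is one of these. Equation (1) reads $4\theta=7\theta^2$, so $\theta=4/7$.

In general, (1) and Lemma 5 show that the multiplier we construct satisfies the explicit bound

$$\|(\eta,\lambda)\|\le(1+C\beta)\sum_i\eta_i.$$

We close with assumption (A3). It can be replaced by the assumption that $U$ is a Borel set and $f$ is a Borel function. In that case the set

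$$\Gamma=\{(t,v)\in I\times U:\ \psi(t)f(\hat x(t),v,t)<\psi(t)f(\hat x(t),\hat u(t),t)\}$$

is Borel. By the Jankov–von Neumann theorem [17, §18], a Borel subset of $I\times\mathbb R^m$ has a Lebesgue measurable projection on $I$ and a Lebesgue measurable selection over that projection. Suppose the projection of $\Gamma$ had positive measure. By Lusin's theorem, the selection would be continuous on a compact subset of positive measure. Using it there, and $\hat u$ elsewhere, would contradict (9). So (N4) holds.

Without either assumption, (N4) can fail. Let $U\subset[0,1]$ be a Vitali set and $J=(-1,2)$. Let $f(\xi,v,t)=-1$ if $v=t$, and $0$ otherwise. For $u\in\Omega$, the set $\{t:u(t)=t\}$ is a Borel subset of $U$, hence null, so every trajectory is constant. Minimize $x(T)$ subject to $-x(0)\le0$, with $h\equiv-1$. Then $\hat x=0$, $\hat T=1$, with any control, is optimal and strongly regular. Conditions (N2) and (N3) force $\psi$ to be a positive constant. Thus (N4) fails at every $t\in U$ with $\hat u(t)\ne t$, and these points do not form a null set.
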